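\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}[theo]{Lemma}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}

\title{A change of singularity at half load in the bandwidth sharing
of a star-shaped network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a symmetrical star-shaped network with Poisson arrivals, exponential
volumes and the ``min'' policy, the mean field heuristic predicts that the
number of connections on a link has a meromorphic generating function, with
poles at $\rho^{-1},\rho^{-2},\dots$, where $\rho\in(0,1)$ is the load. This
paper examines what remains of this picture in the network itself. For every
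limit point of the stationary distribution as the number of links grows, the
first pole persists, but the second is replaced by a non-polar singularity.
Its order is logarithmic if $\rho\ge1/2$, and $(1-\rho^2z)^{1/(2-2\rho)-1}$
if $\rho<1/2$. The mean field equations are therefore exact at no load. An
exact fixed point equation, chaos propagation and sharp constants are
obtained for all $\rho<1$ when the network starts empty and its size tends to
infinity before time does, and for $\rho<7/18$ when it is stationary.
\end{abstract}

\section{Model description}

The network is a star with $N=2n$ links of unit bandwidth, $n$ inbound and
$n$ outbound. A route is a pair $(i,j)$ formed by one link of each kind.
Connections arrive on each route as a Poisson process of rate $\rho/n$, and
carry independent exponential volumes of mean $1$. Every link thus has load
$\rho$, which is fixed in $(0,1)$ throughout. If $X_i(t)$ is the number of
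connections using link $i$, the ``min'' policy serves a connection of route
$(i,j)$ at rate
\[
 \frac1{X_i(t)\vee X_j(t)}.
\]

This network is ergodic~\cite{FFLMR}. Let $\alpha^{(N)}_k$ be the stationary
probability that a given link carries $k$ connections. A
\emph{thermodynamical limit} will mean any limit $(\alpha_k)_{k\ge0}$ of these
distributions along a sequence $N\to\infty$. Its generating function is
$\alpha(z)=\sum_k\alpha_kz^k$.

Fayolle and Lasgouttes~\cite{FL} describe large networks by the \emph{mean
field} equations
\begin{equation}\label{eq.mf}
 \alpha_k\sum_{\ell>0}(k\wedge\ell)\alpha_\ell=\rho\bar\alpha\,\alpha_{k-1},
 \quad k\ge1,\qquad \bar\alpha=\sum_{\ell>0}\ell\alpha_\ell .
\end{equation}
They show that the generating function of the solution is meromorphic, with
simple poles at $\rho^{-i}$, $i\ge1$, and their analysis rests on the
corresponding residues.

The derivation of~(\ref{eq.mf}) in~\cite{FFLMR} assumes \emph{chaos
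propagation}, that is, the asymptotic independence of finitely many given
links, which is left unproved there. It also treats the two ends of an active
connection as independent. The authors point out that this second step is not
quite exact, and report a very good fit with simulations. For a related
processor sharing model with redundancy, Gast and Van Houdt~\cite{GV} give
numerical evidence that mean field, pair and triplet approximations all remain
inexact in the limit. Delcoigne and de~La~Fortelle~\cite{DF} prove sample path
large deviations for the min policy at fixed $N$. None of these works tells
whether the poles belong to the network or to the approximation.

This is the question answered below. Put
\[
 \beta=\frac1{1-\rho},\qquad \theta=\min\Bigl(1,\frac\beta2\Bigr),
\]
and write $\asymp$ when a ratio stays asymptotically between two positive
constants. By Theorem~\ref{theo.main}, every thermodynamical limit satisfies,
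for some $K\in(0,\infty)$,
\begin{equation}\label{eq.main}
 K\rho^k-\alpha_k\asymp k^{-\theta}\rho^{2k},\qquad k\to\infty .
\end{equation}
Hence $\rho^{-1}$ is a pole of $\alpha(z)$, but $\rho^{-2}$ is a singularity
which is not a pole, and its order changes at $\rho=1/2$. Nothing of this kind
occurs in~(\ref{eq.mf}).

Theorem~\ref{theo.limit} gives the exact equation which
replaces~(\ref{eq.mf}), together with chaos propagation. It applies to the
stationary network when $\rho<7/18$, and to an initially empty network
($N\to\infty$, then $t\to\infty$) for every $\rho<1$. In these two cases,
(\ref{eq.main}) is sharpened into an asymptotic equivalent.

The letters $C,c,\eta$ denote positive constants. They may depend on $\rho$
and on parameters held fixed, but not on $N$, $t$, $k$ or $\ell$.

\section{A fixed point equation for the thermodynamical limit}

Every connection is given a Poisson clock of rate $1$, whose rings bear
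independent uniform marks in $[0,1]$. It leaves at the first ring whose mark
is below its current service rate. This construction is \emph{monotone}:
adding connections or delaying departures can only delay the other departures.
A \emph{permanent} customer counts in the occupancy of a link and never
leaves.

Means over active connections will be computed by Mecke's
formula~\cite[Theorem~4.1]{LP}: if $\omega$ is a Poisson process of intensity
$\nu$ and $F\ge0$, then
$\EE\sum_{a\in\omega}F(a,\omega)=\int\EE F(a,\omega+\delta_a)\,\nu(da)$. The
generator of the chain under discussion is written $\LL$.

\begin{lemme}\label{lem.net}
Let $X^+$ be the stationary network with one permanent customer on each link,
and $W_z=N^{-1}\sum_iz^{X_i^+}$. For $1<z<\rho^{-1}$, there is a constant
$B(z)$, independent of $N$, such that
\[
 \EE W_z\le B(z),\qquad \lim_{N\to\infty}\PP\bigl(W_z>B(z)\bigr)=0 .
\]
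\end{lemme}

\begin{proof}
Drop the superscript. The departure rate from link $i$ is
$1-1/X_i-\Lambda_i$, where $\Lambda_i$ is the sum of $(1/X_i-1/X_j)^+$ over
its connections, $j$ being their other end. Hence
\[
 \LL z^{X_i}=z^{X_i}(1-z^{-1})\bigl(\rho z-1+1/X_i+\Lambda_i\bigr).
\]
Charging each connection to its more loaded end gives
\[
 \sum_iz^{X_i}\Lambda_i\le\sum_j\ \max_{1\le k\le X_j}z^k\,\frac{X_j-k}{k},
\]
and the maximum is $o(z^{X_j})$ for large $X_j$. Thus
$\LL W_z\le\eta(w_0-W_z)$, with $\eta$ and $w_0$ independent of $N$. This
yields ergodicity and $\EE W_z\le w_0$.

Choose $p\in(1,2]$ with $z^p<\rho^{-1}$, and let $\Phi(w)=[(w-w_0)^+]^p$. One
has $\Phi(w+y)\le\Phi(w)+\Phi'(w)y+C|y|^p$, and each link jumps at rate at
most $2$. Therefore
\[
 \LL\Phi(W_z)\le-p\eta\,\Phi(W_z)+CN^{1-p}W_{z^p}.
\]
It follows that $\EE\Phi(W_z)\le CN^{1-p}$, and $B(z)=w_0+1$ is suitable.
\end{proof}

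By monotonicity, thermodynamical limits exist and are probability
distributions. We shall also use the following bound. If a process $M\ge1$
satisfies $\sup_s\EE z^{M(s)}\le C$ for some $z>1$, then
\begin{equation}\label{eq.surv}
 \EE\exp\Bigl(-\int_0^t\frac{ds}{M(s)}\Bigr)\le Ce^{-c\sqrt t}.
\end{equation}
Indeed, the integral is at least $t/\bar M$, where $\bar M$ is the average of
$M$ over $[0,t]$, and $\EE z^{\bar M}\le C$ by Jensen's inequality. It remains
to split according to whether $\bar M\le\sqrt t$.

\medskip
A \emph{ceiling} is a random path $H(s)$, $s\ge0$, with values in
$\{1,2,\dots\}$. Its law $\mu$ is \emph{admissible} if
$\sup_s\EE z^{H(s)}<\infty$ for all $1<z<\rho^{-1}$. In the
\emph{$\mu$-queue}, ordinary customers arrive at rate $\rho$. Customer $a$,
born at time $t_a$, has an independent ceiling $H_a$ of law $\mu$, and leaves
at rate $1/(Q(t)\vee H_a(t-t_a))$, where $Q$ is the total occupancy. With $h$
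permanent customers and $Q\ge1$, the total departure rate is $1-h/Q-\Lambda$,
where
\[
 \Lambda(t)=\sum_{a\text{ present}}
 \Bigl(\frac1{Q(t)}-\frac1{H_a(t-t_a)}\Bigr)^+\in[0,1]
\]
is the \emph{loss}.

Starting without ordinary customers at time $-T$ and letting $T\uparrow\infty$
defines, by monotone limit, three occupancy processes on the same input:
\begin{itemize}
\item $X$, which is stationary and has no permanent customer;
\item $\bar Z$, which is stationary and has one permanent customer;
\item $Z$, obtained from $X$ by adding a permanent customer at time $0$.
\end{itemize}
Thus $Z(0)=X(0)+1$ and $Z\le\bar Z$. Let $\TT\mu$ be the law of
$(Z(t))_{t\ge0}$. The equation replacing~(\ref{eq.mf}) is
\begin{equation}\label{eq.fix}
 \TT\mu=\mu .
\end{equation}
It is a recursive distributional equation in the sense of~\cite{AB}, and the
$\mu$-queue is a cavity process as in~\cite{BLP}.

The next lemma combines the extremality of comonotone variables
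(see~\cite{MN}) with Lindeberg's replacement method.

\begin{lemme}\label{lem.comp}
Start a queue at a finite time without ordinary customers, with a
deterministic schedule of additional customers. Assume that, given the arrival
times, the ceilings are independent and satisfy
$\PP(H_a(s)\ge k)\le\PP(H^*\ge k)$ for all $a,s,k$, where $H^*$ is a positive
integer variable. Then the path of the occupancy is stochastically smaller
than with independent ceilings which are constant in time and distributed as
$H^*$.
\end{lemme}

\begin{proof}
For a deterministic path $x\ge1$, write
\[
 \frac1{x(s)\vee H}=\frac1{x(s)}-\sum_{k\ge2}w_k(s)\ind{H\ge k},
 \qquad w_k(s)\ge0 .
\]
Any finite intersection of events $\{H_a(s_r)\ge k_r\}$ has probability at
most $\PP(H^*\ge\max_rk_r)$. Expanding the exponential of the integrated sum
in a power series therefore gives
\[
 \EE\exp\Bigl(-\int_0^t\frac{ds}{x(s)\vee H_a(s)}\Bigr)\le
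 \EE\exp\Bigl(-\int_0^t\frac{ds}{x(s)\vee H^*}\Bigr).
\]
Now fix everything except the ceiling and the clock of $a$, and let $x(s)$ be
the occupancy at time $t_a+s$ if $a$ never leaves. The inequality says that
replacing $H_a$ by $H^*$ stochastically increases the departure time of $a$.
The occupancy path is a nondecreasing function of that time. On a bounded
interval, the customers can be treated in this way one after another.
\end{proof}

\begin{lemme}\label{lem.queue}
Let $\mu$ be admissible. With any fixed number of permanent customers, the
stationary occupancy satisfies $\EE z^Q<\infty$ for $1<z<\rho^{-1}$. Moreover,
for every $p$,
\begin{equation}\label{eq.regen}
 \PP\bigl(\bar Z>1\text{ throughout }[0,t]\bigr)=O(t^{-p}).
\end{equation}
If the ceilings are constant in time, the list of the ceilings present is an
ergodic Markov chain.
\end{lemme}

\begin{proof}
Lemma~\ref{lem.comp}, with $\PP(H^*\ge k)=\sup_s\PP(H(s)\ge k)$, reduces the
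problem to constant ceilings. The function $J=z^Q+2\sum_aH_az^{H_a}$ then has
finite sublevel sets. Since $z^Q\Lambda\le\sum_{a:H_a>Q}z^{H_a}$, and $Q$ and
all the $H_a$ are at most $\log J/\log z$,
\[
 \LL J\le C-\eta z^Q-\sum_a\frac{H_az^{H_a}}{Q\vee H_a}
 \le C-\frac{cJ}{\log(2+J)} .
\]
Hence the chain is ergodic, $\EE z^Q<\infty$ and $\EE J^{1/2}<\infty$.

We finish with the usual polynomial drift argument (see~\cite{DFG}). For
$p>1$, one has $\LL J\le-pJ^{1-1/p}$ outside a finite set. By concavity,
$(J^{1/p}+t)^p$ is a supermartingale until that set is reached, so the $p$-th
moment of this hitting time is at most the initial value of $J$. From the
finite set, the chain has no ordinary customer one time unit later with
probability bounded below, and the mean of $J$ at that time is bounded. By a
geometric number of trials, the time needed to get rid of all ordinary
customers has a $p$-th moment at most $C_pJ$. Under the stationary law it thus
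has a finite moment of order $p/2$, which proves~(\ref{eq.regen}).
\end{proof}

\begin{theo}\label{theo.limit}
For every $\rho<1$, equation~(\ref{eq.fix}) has an admissible solution $\mu_*$
with the following properties.
\begin{itemize}
\item[(a)] Start the network empty, and let $N\to\infty$, then $t\to\infty$.
The occupancies at time $t$ of finitely many given links converge in law to
independent copies of the stationary occupancy $X(0)$ of the $\mu_*$-queue.
\item[(b)] If $\rho<7/18$, the same limit holds for the stationary network as
$N\to\infty$.
\end{itemize}
\end{theo}

\begin{proof}
(a) The argument uses interaction trees, in the spirit of~\cite{GM}. Consider
the rooted tree in which the children of each vertex are indexed by an
independent Poisson process of rate $\rho$ on $\mathbb R$. Vertices are links,
and each edge is a connection born at the corresponding instant. Keep only the
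connections born after $-T$.

Suppose that a change made beyond distance $m$ affects the root before time
$t$. Tracing back the instants at which links are first affected, one finds a
self-avoiding path of $m$ connections, issued from the root, whose clocks ring
at decreasing instants of $[-T,t]$. The mean number of such paths is at most
$[\rho(T+t)^2]^m/m!$, both on the tree and in the finite network. The dynamics
is thus well defined on the tree. In the finite network, the connections born
in $[-T,t]$ form a Poisson multigraph, in which the balls of fixed radius
around given links converge to independent balls of the tree. Hence, for fixed
$T$, these links converge to independent copies of the root. This remains true
if a permanent customer is added to one of them.

Let $H^T(t)$, $t\ge0$, be the occupancy of the root when it receives a
permanent customer at time $0$. It increases with $T$, and
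$\EE z^{H^T(t)}\le B(z)$ by Lemma~\ref{lem.net} and Fatou's lemma. The law
$\mu_*$ of its limit is therefore admissible.

For a connection $a$ of the root, define $H_a^T$ in the same way on the
subtree of its other end, the permanent customer being added at time $t_a$.
As long as $a$ is present, the occupancy of that end is $H_a^T(t-t_a)$. So the
root is a queue started at $-T$, with ceilings $H_a^T$, and these increase to
independent ceilings of law $\mu_*$. The occupancy is monotone both in the
starting time and in the ceilings, so the two limits can be taken in
succession. The root thus converges to the process $X$ of the $\mu_*$-queue,
or to $Z$ if the permanent customer is added. This proves (a) and
$\TT\mu_*=\mu_*$.

(b) For a configuration $\gamma$ of $|\gamma|$ connections, let
$R(\gamma)=\sum_i\sum_{k\le X_i}k(k+1)$. Then
\[
 \LL R=\rho\sum_i(X_i+1)(X_i+2)-\sum_{a=(i,j)}\psi(X_i,X_j),
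\]
where the second sum runs over the active connections and
\[
 \psi(k,\ell)=\frac{k(k+1)+\ell(\ell+1)}{k\vee\ell}.
\]
The function $\psi$ is nondecreasing in each variable. This is clear for the
smaller one, and for $k\ge\ell$,
\[
 \psi(k+1,\ell)-\psi(k,\ell)=1-\frac{\ell(\ell+1)}{k(k+1)}\ge0 .
\]
Also $\psi(k,\ell)\ge\frac79(k+\ell+2)$. For $k\ge\ell\ge1$, this inequality
reads $2k^2-(7\ell+5)k+9\ell(\ell+1)\ge0$, and the discriminant is
$25-2\ell-23\ell^2\le0$.

Adding a connection, whose ends then have occupancies $k$ and $\ell$, thus
changes $\LL R$ by at most
\[
 2\rho(k+\ell+2)-\psi(k,\ell)\le-4\bigl(\tfrac79-2\rho\bigr)=-\eta<0 .
\]
Couple the stationary network $\gamma'$ with the network $\gamma\le\gamma'$
started empty. Then $\LL R(\gamma')-\LL R(\gamma)\le-\eta(|\gamma'|-|\gamma|)$,
and Dynkin's formula gives
\[
 \eta\int_0^t\EE\bigl(|\gamma'_s|-|\gamma_s|\bigr)\,ds\le\EE R(\gamma'_0)\le CN .
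\]
The integrand is nonincreasing. By symmetry, the two occupancies of a given
link differ at time $t$ with probability at most $C/t$, uniformly in $N$. So
(b) follows from (a).
\end{proof}

\section{On the asymptotic behaviour of two adjacent links}

In this section, $\mu$ is any admissible law, not necessarily a fixed point.
Put $\alpha_k=\PP(X(0)=k)$, $p_k=\PP(\bar Z(0)=k)$ and $\delta=\sqrt\rho$.

\begin{lemme}\label{lem.one}
For each of the queues $Q=X,\bar Z,Z$, with its own loss $\Lambda$,
\begin{equation}\label{eq.loss}
 \EE\bigl[\Lambda(t);Q(t)=k\bigr]\le C(\rho\delta)^k .
\end{equation}
There are constants $K,K_1\in(0,\infty)$ such that
\[
 \frac{\alpha_k}{\rho^k}=K+O(\delta^k),\qquad
 \frac{p_k}{k\rho^k}=K_1+O(\delta^k).
\]
In particular, $\PP(Z(t)\ge k)\le Ck\rho^k$.
\end{lemme}

\begin{proof}
The variable $\Lambda\ind{Q=k}$ is at most $\ind{\bar Z\ge k}$ times the
number of customers of $\bar Z$ whose current ceiling exceeds $k$. Apply
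Mecke's formula. While the added customer is present, the occupancy is below
that of the stationary queue with two permanent customers, which is
independent of the added ceiling. By Lemma~\ref{lem.queue}
and~(\ref{eq.surv}), the left-hand side of~(\ref{eq.loss}) is at most
\[
 C\int_0^\infty\min\bigl(z^{-2k},e^{-c\sqrt s}\bigr)\,ds\le Ck^2z^{-2k},
 \qquad 1<z<\rho^{-1}.
\]
Taking $z$ close to $\rho^{-1}$ proves~(\ref{eq.loss}).

Balancing the crossings between levels $k-1$ and $k$ gives
\begin{equation}\label{eq.cross}
 \alpha_k-\rho\alpha_{k-1}=\EE[\Lambda;X=k],\qquad
 \frac{k-1}kp_k-\rho p_{k-1}=\EE[\Lambda;\bar Z=k].
\end{equation}
The sequences $\alpha_k\rho^{-k}$ and $p_k/(k\rho^k)$ are thus nondecreasing,
with increments $O(\delta^k)$. They are not identically zero, and the lemma
follows.
\end{proof}

Let $\tilde Z$ be an independent copy of $Z$. A connection joining these two
queues at time $0$ survives until time $t$ with conditional probability
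\[
 S_t=\exp\Bigl(-\int_0^t\frac{ds}{Z(s)\vee\tilde Z(s)}\Bigr).
\]
Write $\langle Y\rangle=\rho\int_0^\infty\EE[S_tY(t)]\,dt$. With $\Lambda$ the
loss of $Z$, define
\[
 g(k,\ell)=\bigl\langle\ind{Z=k,\tilde Z=\ell}\bigr\rangle,\quad
 \lambda(k,\ell)=\bigl\langle\Lambda\ind{Z=k,\tilde Z=\ell}\bigr\rangle,\quad
 m_\ell=\sum_kg(k,\ell).
\]
The function $g$ is symmetric. Cutting the integrals at $t=(k+\ell)^3$, and
using~(\ref{eq.surv}), Lemma~\ref{lem.one} and independence, one gets the
rough bounds
\begin{equation}\label{eq.rough}
 g(k,\ell)\le C(k+\ell)^3k\ell\rho^{k+\ell},\qquad
 \lambda(k,\ell)\le C(k+\ell)^3\ell\rho^{k+\ell}\delta^k .
\end{equation}

Dynkin's formula for $S_t\ind{Z(t)=k,\tilde Z(t)=\ell}$, on $[0,\infty)$,
yields
\begin{equation}\label{eq.bal}
 \rho\alpha_{k-1}\alpha_{\ell-1}+b(k,\ell)+b(\ell,k)
 =\frac{g(k,\ell)}{k\vee\ell},
\end{equation}
where $g(0,\ell)=0$ and
\begin{align*}
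 b(k,\ell)={}&\rho g(k-1,\ell)+\frac k{k+1}\,g(k+1,\ell)
 -\Bigl(\rho+\frac{k-1}k\Bigr)g(k,\ell)\\
 &+\lambda(k,\ell)-\lambda(k+1,\ell).
\end{align*}
An equation of this type underlies the pair approximation of~\cite{GV}. Here
it will not be closed: the unknown terms $\lambda$ will be estimated.

Let $A$ be the generator of the walk on $\{1,2,\dots\}$ which goes from $x$ to
$x+1$ at rate $\rho$, and to $x-1$ at rate $(x-1)/x$. In terms of
$u(k,\ell)=g(k,\ell)/(k\ell\rho^{k+\ell})$, equation~(\ref{eq.bal}) becomes
\begin{equation}\label{eq.u}
 (A_k+A_\ell)u-\frac u{k\vee\ell}+f=0,
\end{equation}
where $A_k,A_\ell$ act on the corresponding variables and
\begin{equation}\label{eq.f}
 f(k,\ell)=\frac{\rho\alpha_{k-1}\alpha_{\ell-1}
 +\lambda(k,\ell)-\lambda(k+1,\ell)+\lambda(\ell,k)-\lambda(\ell+1,k)}
 {k\ell\rho^{k+\ell}} .
\end{equation}

Accordingly, let $U,V$ be independent walks with generator $A$, started at $k$
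and $k+d$, with $d\ge0$. Put
\[
 \Sigma_t=\exp\Bigl(-\int_0^t\frac{ds}{U_s\vee V_s}\Bigr),\qquad
 \tau_x=\inf\{t\ge0:U_t\wedge V_t\le x\}.
\]
Let $\mathcal N$ be a centred Gaussian variable of variance $2\beta(1+\rho)$,
and
\begin{equation}\label{eq.kappa}
 \kappa=\EE|\mathcal N|^\beta=\frac{[4\beta(1+\rho)]^{\beta/2}}{\sqrt\pi}\,
 \Gamma\Bigl(\frac{\beta+1}2\Bigr).
\end{equation}

\begin{lemme}\label{lem.walk}\mbox{}
\begin{itemize}
\item[(a)] The mean time spent by $U$ at any level before it hits $1$ is
bounded, uniformly in the level and in the starting point. For every $p\ge1$,
$\|\tau_1\|_p\le C_pk$.
\item[(b)] Uniformly in $x,k\ge1$ and $d\ge0$,
\[
 \EE\Sigma_{\tau_x}\le C\min\Bigl(1,\frac{x+d+\sqrt k}k\Bigr)^\beta .
\]
\item[(c)] Fix $x$ and $d$, and let $k\to\infty$. Then
$(U\vee V)_{\tau_x}\to\infty$ in probability, the variables
$k^{\beta/2}\Sigma_{\tau_x}$ are uniformly integrable, and their means tend to
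$\kappa$.
\end{itemize}
\end{lemme}

\begin{proof}
The walk is reversible with respect to $x\rho^x$, and the edge $\{y,y+1\}$ has
conductance $y\rho^{y+1}$. Starting from $x$, the time $L_x$ spent at $x$
before hitting $1$ is exponential, with mean
\[
 x\rho^x\sum_{1\le y<x}\frac1{y\rho^{y+1}}\le C .
\]
Starting from $k<x$, level $x$ is reached before $1$ with probability at most
$C(x/k)\rho^{x-k}$. Minkowski's inequality gives $\|\sum_xL_x\|_p\le C_pk$ and
$\|\sum_xL_x/x\|_p\le C_p\log(k+1)$. This proves (a).

Write $U=\xi+\Pi$, where $\xi$ is a free walk with rates $\rho$ upwards and
$1$ downwards, and $\Pi$ counts the suppressed downward jumps. The compensator
of $\Pi$ is $\int ds/U_s$, so $\|\Pi_{\tau_1}\|_p\le C_p\log(k+1)$. Decompose
$V$ in the same way. The Burkholder--Davis--Gundy inequality then shows that
\[
 D=\sup_{s\le\tau_1}\max\bigl(|U_s-k+s/\beta|,\ |V_s-k+s/\beta|\bigr)
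\]
satisfies $\|D\|_p\le C_p(d+\sqrt k)$. For $x\le k$, one has
$k-\tau_x/\beta\le x+D$, whence
\begin{equation}\label{eq.D}
 \Sigma_{\tau_x}\le\exp\Bigl(-\int_0^{\tau_x}\frac{ds}{k+D-s/\beta}\Bigr)
 \le\Bigl(\frac{x+2D}k\Bigr)^\beta .
\end{equation}
This proves (b) and the uniform integrability in (c).

Finally, put $M=U\vee V$ and $\tau=\tau_x$. Donsker's theorem for the two free
walks gives $\tau/k\to\beta$ in probability and
$M_\tau/\sqrt k\to|\mathcal N|$ in law. It also shows that
\[
 M_{\tau-y}=M_\tau+y/\beta+\sqrt k\,e(y),\qquad0\le y\le\tau,
\]
where $\sup|e|$ is tight, and $\sup_{y\le\epsilon k}|e(y)|$ tends to $0$ in
probability as $k\to\infty$ and then $\epsilon\to0$. Compare $\int_0^\tau ds/M_s$
with $\int_0^\tau dy/(M_\tau+y/\beta)$. With high probability, the range
$y\le\epsilon k$ contributes to their difference at most a constant times
$(\sqrt k/M_\tau)\sup_{y\le\epsilon k}|e(y)|$, and the remaining range at most
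a constant times $\sup|e|/(\epsilon\sqrt k)$. Hence
\[
 \int_0^\tau\frac{ds}{M_s}-\beta\log\frac k{M_\tau}\to0
\]
in probability, and $k^{\beta/2}\Sigma_\tau\to|\mathcal N|^\beta$ in law.
\end{proof}

The boundary values for~(\ref{eq.u}) describe a link whose neighbour is very
congested. Their common connection then acts as a permanent customer.

\begin{lemme}\label{lem.bound}
For fixed $k$, $g(k,\ell)/(\ell\rho^\ell)\to Kp_k$ as $\ell\to\infty$.
Moreover, for all $k,\ell\ge1$,
\begin{equation}\label{eq.lambda}
 \lambda(k,\ell)\le C\ell\rho^{k+\ell}\delta^{k/2}.
\end{equation}
\end{lemme}

\begin{proof}
We first show that $m_\ell\sim K\ell\rho^\ell$. Sum~(\ref{eq.bal}) over $k$.
The terms $b(k,\ell)$ add up to zero, and~(\ref{eq.rough}) gives
\[
 \sum_k\lambda(\ell,k)+\sum_{k>\ell}g(k,\ell)
 =O\bigl(\ell^3(\rho\delta)^\ell\bigr).
\]
So $w(\ell)=m_\ell/(\ell\rho^\ell)-K$, which has polynomial growth, satisfies
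\[
 Aw(\ell)-w(\ell)/\ell=O(\delta^{\ell/2}).
\]
Apply the Feynman--Kac formula to $U$, started at $\ell$ and stopped at $1$.
With $T_x$ the first time at which $U\le x$, Lemma~\ref{lem.walk}(a) gives
\[
 |w(\ell)|\le C\sum_{x\ge1}\delta^{x/2}\,
 \EE\exp\Bigl(-\int_0^{T_x}\frac{ds}{U_s}\Bigr).
\]
Each expectation is at most $\EE\Sigma_{\tau_x}$, which tends to $0$ by
Lemma~\ref{lem.walk}(b). Hence $w(\ell)\to0$.

Now let $Y$ be $\ind{Z=k}$ or $\Lambda\ind{Z=k}$, and let $\bar Y$ be the same
variable for $\bar Z$. We claim that, for every $p$ and uniformly in $k$,
\begin{equation}\label{eq.mix}
 \bigl\langle Y\ind{\tilde Z=\ell}\bigr\rangle
 =K\ell\rho^\ell\,\EE\bar Y+o(\ell\rho^\ell)\sup_t\EE Y(t)
 +O(\ell^{-p}\rho^\ell).
\end{equation}
Call a term negligible if it is $O(\ell^{-p}\rho^\ell)$ for every $p$, and put
$\Delta=\sqrt\ell$. The ages $t>\ell^3$ are negligible by~(\ref{eq.surv}). So
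is the event that $\tilde Z$ has more than $\ell/2$ arrivals during
$[t-\ell^{3/4},t]$, whose probability is at most $e^{-c\ell\log\ell}$ for
large $\ell$. Outside this event, $\tilde Z(t)\ge\ell$ forces
$\tilde Z\ge\ell/2$ on $[(t-\ell^{3/4})^+,t]$. In that case $S_t\ge1/2$ if
$t\le\ell^{3/4}$, and $S_t=(1+o(1))S_{t-\Delta}$ if $t\ge\Delta$.

\emph{Ages $t\le\Delta$.} By monotonicity, $\PP(\tilde Z(t)\ge\ell)$ is
nondecreasing in $t$. Considering the ages in $[\Delta,\ell^{3/4}]$, we get,
up to a negligible term,
\[
 c\,\ell^{3/4}\,\PP\bigl(\tilde Z(\Delta)\ge\ell\bigr)
 \le\sum_{\ell'\ge\ell}m_{\ell'}\le C\ell\rho^\ell .
\]
Since $Y$ and $\tilde Z$ are independent, the ages $t\le\Delta$ contribute at
most $C\ell^{3/4}\rho^\ell\sup_t\EE Y(t)$ to~(\ref{eq.mix}). The same bound
with $Y=1$ shows that
\begin{equation}\label{eq.old}
 \rho\int_\Delta^{\ell^3}\EE\bigl[S_{t-\Delta};\tilde Z(t)=\ell\bigr]dt
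 \sim K\ell\rho^\ell .
\end{equation}

\emph{Ages $\Delta<t\le\ell^3$.} Let $Y^\Delta(t)$ be computed in the queue
restarted at time $t-\Delta$ with its permanent customer only. Then
$Y(t)=Y^\Delta(t)=\bar Y(t)$, unless $\bar Z>1$ throughout $[t-\Delta,t]$.
This event is independent of $\tilde Z$, and
$\PP(\tilde Z(t)=\ell)\le C\ell\rho^\ell$, so its contribution is negligible
by~(\ref{eq.regen}). The variable $Y^\Delta(t)$ is independent of
$(S_{t-\Delta},\tilde Z(t))$, and its mean is $\EE\bar Y+O(\ell^{-p})$.
Together with~(\ref{eq.old}) and $\EE\bar Y=\lim_t\EE Y(t)$, this
proves~(\ref{eq.mix}).

The limit of $g$ follows at once. As for~(\ref{eq.lambda}), choose a large
constant $C_0$. When $k\ge C_0\log\ell$, the bound is a consequence
of~(\ref{eq.rough}). When $k<C_0\log\ell$, it follows from~(\ref{eq.mix})
and~(\ref{eq.loss}), with $p$ so large that $\ell^{-p}\le(\rho\delta)^k$.
\end{proof}

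\begin{theo}\label{theo.pair}
Let $\mu$ be admissible, and
\begin{equation}\label{eq.eps}
 \varepsilon_k=\frac{K^2}{\rho^2k}+\frac{\kappa KK_1}{k^{\beta/2}}
 \asymp k^{-\theta}.
\end{equation}
Uniformly in $k\ge1$ and $d\ge0$,
\[
 g(k,k+d)\le C(1+d)^{\beta+1}k^{2-\theta}\rho^{2k+d}.
\]
For fixed $d$, one has $g(k,k+d)\sim k^2\rho^{2k+d}\varepsilon_k$ as
$k\to\infty$.
\end{theo}

\begin{proof}
By~(\ref{eq.f}), (\ref{eq.lambda}) and Lemma~\ref{lem.one},
\[
 f(k,\ell)=\frac{K^2}{\rho k\ell}+O\bigl(\delta^{(k\wedge\ell)/2}\bigr),
 \qquad\text{so that}\qquad|f(k,\ell)|\le\frac C{(k\wedge\ell)^2}.
\]
The function $u$ has polynomial growth by~(\ref{eq.rough}), and $\tau_1$ has
all its moments. For $1\le r\le k$, the Feynman--Kac formula applied
to~(\ref{eq.u}) thus gives
\begin{equation}\label{eq.FK}
 u(k,k+d)=\EE\bigl[\Sigma_{\tau_r}u(U_{\tau_r},V_{\tau_r})\bigr]
 +\EE\int_0^{\tau_r}\Sigma_tf(U_t,V_t)\,dt .
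\end{equation}
By Lemma~\ref{lem.walk}(a) and the Markov property at $\tau_x$, the instants at
which $U\wedge V=x$ contribute at most $Cx^{-2}\EE\Sigma_{\tau_x}$ to the last
term, in absolute value. By Lemma~\ref{lem.bound},
$u(r,\ell)=u(\ell,r)\to Kp_r/(r\rho^r)$ as $\ell\to\infty$.

Take first $r=1$. Since $\beta>1$, Lemma~\ref{lem.walk}(b) yields
\[
 u(k,k+d)\le C\sum_{x\ge1}\frac1{x^2}
 \min\Bigl(1,\frac{x+d+\sqrt k}k\Bigr)^\beta
 \le C(1+d)^\beta\bigl(k^{-1}+k^{-\beta/2}\bigr),
\]
which is the uniform bound.

Now fix $d$, $r$ and $\epsilon\in(0,1)$, and let $k\to\infty$. By
Lemma~\ref{lem.walk}(c), the first term of~(\ref{eq.FK}) is equivalent to
\[
 \kappa K\,\frac{p_r}{r\rho^r}\,k^{-\beta/2}.
\]
In the second term, the instants at which $r<U\wedge V\le\epsilon k$
contribute at most
\[
 C\bigl(r^{-1}k^{-\beta/2}+\epsilon^{\beta-1}k^{-1}\bigr),
\]
with $C$ independent of $r$ and $\epsilon$. For the other instants, put
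$y=1-t/(\beta k)$. The law of large numbers gives $U_t/k\to y$, $V_t/k\to y$
and $\Sigma_t\to y^\beta$, uniformly for $y\ge\epsilon/2$. This part of the
integral, multiplied by $k$, is bounded by $C\epsilon^{-2}\tau_1/k$, which is
uniformly integrable. Its mean therefore tends to
\[
 \frac{K^2}\rho\,\beta\int_\epsilon^1y^{\beta-2}dy
 =\frac{K^2}{\rho^2}\bigl(1-\epsilon^{\beta-1}\bigr).
\]
Letting $r\to\infty$ and $\epsilon\to0$ shows that
$u(k,k+d)\sim\varepsilon_k$.
\end{proof}

\section{The generating function around $z=\rho^{-2}$}

We return to the stationary network. Let $g^{(N)}(k,\ell)$ be the mean number
of connections on a given link, counted when this link has occupancy $k$ and
their other end has occupancy $\ell$. The function $g^{(N)}$ is symmetric, and
\[
 \sum_\ell\frac{g^{(N)}(k,\ell)}k=\alpha_k^{(N)},\qquad
 \sum_\ell\frac{g^{(N)}(k,\ell)}{k\vee\ell}=\rho\alpha^{(N)}_{k-1}.
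\]
By Lemma~\ref{lem.net}, the tails of $g^{(N)}$ are uniformly exponentially
small. Given a thermodynamical limit $\alpha$, one may therefore assume that
$g^{(N)}$ converges in $\ell^1$ along the same sequence, to a function $g$
which satisfies
\begin{equation}\label{eq.key}
 \alpha_k-\rho\alpha_{k-1}
 =\sum_{\ell>k}\Bigl(\frac1k-\frac1\ell\Bigr)g(k,\ell).
\end{equation}
Put $G(k,\ell)=\sum_{k'\ge k,\,\ell'\ge\ell}g(k',\ell')$, and let $G_\mu$ be
the same sum for the function $g$ of Section~3. The next lemma requires
neither chaos propagation nor uniqueness of the limit.

\begin{lemme}\label{lem.sand}
For every $\rho<1$, there are admissible laws $\mu_0,\mu_1$ such that
$G_{\mu_0}\le G\le G_{\mu_1}$ for every thermodynamical limit.
\end{lemme}

\begin{proof}
Let $X^\circ$ be the stationary network with a permanent connection added on
route $(i,j)$ at time $0$. Then $X^\circ\le X^+$. By Mecke's formula,
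\[
 G^{(N)}(k,\ell)=\rho\int_0^\infty\EE\Psi_t(X_i^\circ,X_j^\circ)\,dt,
\]
where
\[
 \Psi_t(x,y)=\ind{x(t)\ge k,\,y(t)\ge\ell}
 \exp\Bigl(-\int_0^t\frac{ds}{x(s)\vee y(s)}\Bigr)
\]
is nondecreasing in both paths. By~(\ref{eq.surv}), the integrand is at most
$Ce^{-c\sqrt t}$, uniformly in $N$. It suffices to compare the integrands for
fixed $t$.

\emph{Lower bound.} Delete the ordinary connections of route $(i,j)$, and serve
the others at links $i$ and $j$ as if their ceilings were $1$. This gives two
independent processor sharing queues of load $\rho(1-1/n)$, which lie below
$X_i^\circ$ and $X_j^\circ$. One can thus take for $\mu_0$ the law of the
constant ceiling $1$.

\emph{Upper bound.} Choose $z_m\uparrow\rho^{-1}$, with $z_1>1$, and let $\mu_1$
be the law of a constant ceiling $H^*$ with
\[
 \PP(H^*\ge x)=1\wedge\inf_{m\ge1}2^{m+2}B(z_m)z_m^{-x},\qquad x\ge1 .
\]
This law is admissible.

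Fix $\epsilon>0$. By~(\ref{eq.surv}) and Mecke's formula, the mean number of
connections of age greater than $T'$ on a link tends to $0$ as $T'\to\infty$,
uniformly in $N$. So there are $h$ and $T'$ such that, for all $N$ and
$T>T'$, the following holds with probability at least $1-\epsilon$. At time
$-T$, links $i$ and $j$ each carry at most $h$ connections, all born after
$-T-T'$ and all gone by $-T+T'$. In addition, with probability tending to $1$
as $N\to\infty$, the ordinary connections born on $i$ or $j$ during
$[-T-T',t]$ have their other ends at distinct links, different from $i$ and
$j$. Let $\mathcal E$ be the intersection of these two events.

Let $\hat X$ be the network formed by the other $N-2$ links, with one
permanent customer on each. It starts at time $-T$ from the true connections
between these links, and uses the same arrivals and clocks. It lies below
$X^+$, and is independent of the connections born on $i$ or $j$ after $-T$ and
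of their clocks. On $\mathcal E$, it lies above $X^\circ$ on these $N-2$ links
during $[-T,t]$, since each of them carries at most one connection to
$\{i,j\}$.

Call an instant $s$ \emph{good} if, among the inbound links of $\hat X$ and
also among its outbound links, the proportion with $\hat X(s)\ge x$ is at most
$\PP(H^*\ge x)$ for every $x$. This holds as soon as
$W_{z_m}(s)\le2^mB(z_m)$ for all $m$. By Lemma~\ref{lem.net}, the $m$-th of
these conditions fails with a probability which is at most $2^{-m}$ and tends
to $0$. Hence $\PP(s\text{ is not good})\to0$ as $N\to\infty$, uniformly in
$s$.

On $\mathcal E$, links $i$ and $j$ are dominated by two auxiliary queues. Each
has $h$ additional customers during $[-T,-T+T']$ and a permanent customer from
time $0$. Its ordinary customers are the connections born after $-T$ outside
route $(i,j)$, and their ceilings are the paths of $\hat X$ at their other
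ends. Reset these ceilings to $1$ at the instants which are not good. This
changes the queues only if one of their clocks rings at such an instant, an
event of vanishing probability since these clocks are independent of $\hat X$.

Given $\hat X$, the two queues are now independent. Their arrival rates are at
most $\rho$, and the other ends are independent and uniform. By monotonicity
and Lemma~\ref{lem.comp}, they are dominated by two independent
$\mu_1$-queues with the same schedule of additional customers. These no longer
depend on $N$. As $T\to\infty$, with $h$ and $T'$ fixed, their paths on $[0,t]$
converge in total variation to $(Z,\tilde Z)$, by the ergodicity in
Lemma~\ref{lem.queue}. Thus
\[
 \limsup_{N\to\infty}\EE\Psi_t(X_i^\circ,X_j^\circ)
 \le\EE\Psi_t(Z,\tilde Z)+\epsilon,
\]
and $\epsilon$ is arbitrary.
\end{proof}

\begin{theo}\label{theo.main}
Let $0<\rho<1$.
\begin{itemize}
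\item[(a)] For every thermodynamical limit $\alpha$, the constant
$K=\lim_k\alpha_k\rho^{-k}$ exists in $(0,\infty)$, and
$K\rho^k-\alpha_k\asymp k^{-\theta}\rho^{2k}$. The function
$K/(1-\rho z)-\alpha(z)$ extends holomorphically to $|z|<\rho^{-2}$ and, as
$z\uparrow\rho^{-2}$ on the real axis,
\[
 \frac K{1-\rho z}-\alpha(z)\asymp
 \begin{cases}
  (1-\rho^2z)^{\frac1{2(1-\rho)}-1},&\rho<1/2,\\[1ex]
  \log\dfrac1{1-\rho^2z},&\rho\ge1/2 .
 \end{cases}
\]
In particular, $\alpha(z)$ has no meromorphic continuation to a neighbourhood
of $\rho^{-2}$, and $\alpha$ does not satisfy~(\ref{eq.mf}).
\item[(b)] Let $\alpha$ be the stationary law of the $\mu$-queue, where $\mu$
is any admissible solution of~(\ref{eq.fix}). This covers both limits of
Theorem~\ref{theo.limit}. With $K,K_1$ as in Lemma~\ref{lem.one} and $\kappa$
given by~(\ref{eq.kappa}),
\[
 K\rho^k-\alpha_k\sim\frac{\rho^{2k}}{(1-\rho)^3}
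 \Bigl[\frac{K^2}k+\frac{\kappa\rho^2KK_1}{k^{1/(2-2\rho)}}\Bigr],
 \qquad k\to\infty .
\]
\end{itemize}
\end{theo}

\begin{proof}
(a) Summing the uniform bound of Theorem~\ref{theo.pair} for $\mu_1$, and using
Lemma~\ref{lem.sand}, one gets
\begin{equation}\label{eq.G}
 G(k,k+d)\le C(1+d)^{\beta+1}k^{2-\theta}\rho^{2k+d}.
\end{equation}
Since $1/k-1/\ell\le(\ell-k)/k^2$, equation~(\ref{eq.key}) gives
\begin{equation}\label{eq.up}
 0\le\alpha_k-\rho\alpha_{k-1}\le\frac1{k^2}\sum_{d\ge1}G(k,k+d)
 \le Ck^{-\theta}\rho^{2k}.
\end{equation}
So $\alpha_k\rho^{-k}$ increases to a limit $K\in(0,\infty)$, and
\begin{equation}\label{eq.sum}
 K-\alpha_k\rho^{-k}=\sum_{j>k}\rho^{-j}(\alpha_j-\rho\alpha_{j-1})
 \le Ck^{-\theta}\rho^k .
\end{equation}

For the lower bound, fix $r\ge2$. In~(\ref{eq.sum}) and~(\ref{eq.key}), keep
only the terms $g(j,\ell)$ with $k<j<k+r\le\ell$. This yields
\[
 K-\alpha_k\rho^{-k}\ge\frac{\rho^{-k}}{(k+r)^2}
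 \bigl[G(k+1,k+r)-G(k+r,k+r)\bigr].
\]
Apply Lemma~\ref{lem.sand} and the equivalent of Theorem~\ref{theo.pair} for
$\mu_0$ to the first term, and~(\ref{eq.G}) to the second. For large $k$, the
bracket is at least
\[
 k^{2-\theta}\rho^{2k}\bigl(c\rho^r-C\rho^{2r}\bigr),
\]
where $c$ and $C$ do not depend on $r$. Choosing $r$ large
proves~(\ref{eq.main}).

The behaviour of $\alpha(z)$ follows by comparison with
$\sum_kk^{-\theta}(\rho^2z)^k$. At $\rho^{-2}$, the function is unbounded but
grows more slowly than a simple pole, so it cannot be meromorphic there.
Finally, (\ref{eq.mf}) would imply
\[
 \alpha_k-\rho\alpha_{k-1}
 =\frac{\alpha_k}{\bar\alpha}\sum_{\ell>k}(\ell-k)\alpha_\ell\ge c\rho^{2k},
\]
which contradicts~(\ref{eq.up}).

(b) At a fixed point, the ceiling of a customer has the law of $\tilde Z$.
Mecke's formula then turns the first identity of~(\ref{eq.cross})
into~(\ref{eq.key}), with the function $g$ of Section~3. By
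Theorem~\ref{theo.pair} and dominated convergence,
\[
 \alpha_k-\rho\alpha_{k-1}=\sum_{d\ge1}\frac{d\,g(k,k+d)}{k(k+d)}
 \sim\frac{\rho^{2k+1}}{(1-\rho)^2}\,\varepsilon_k .
\]
Summing as in~(\ref{eq.sum}) gives
$K\rho^k-\alpha_k\sim\rho^{2k+2}(1-\rho)^{-3}\varepsilon_k$, as announced.
\end{proof}

\section{Remarks and complements}

The two terms of~(\ref{eq.eps}) can be read informally as two histories of a
connection whose ends both have occupancy close to $k$, the walks $U,V$
tracing these occupancies backwards in time. In the first history, the
connection is born while both links are already climbing. In the second, it is
born when one link is still in its ordinary regime and the other holds about
$\sqrt k$ connections, the typical gap between two such climbs. It must then
survive the rest of the ascent, which accounts for the factor
$(\sqrt k/k)^\beta$. The first history prevails for $\rho>1/2$ and the second
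for $\rho<1/2$. At $\rho=1/2$ both contribute, with $\kappa=6$.

The mean field heuristic takes
$g(k,\ell)=k\ell\alpha_k\alpha_\ell/\bar\alpha$, which amounts to replacing
$\varepsilon_k$ by the constant $K^2/\bar\alpha$. It therefore overestimates,
by a factor of order $k^\theta$, the number of connections joining two links
of occupancy close to $k$. This is what produces the pole at $\rho^{-2}$.
Since the discrepancy concerns the second term of the tail, it is compatible
with the good numerical agreement reported in~\cite{FFLMR}. All the estimates
above are for fixed $\rho$, and they neither confirm nor contradict the heavy
load formulas of~\cite{FL}.

The threshold $7/18$ comes from the function $R$ used in
Theorem~\ref{theo.limit}(b), and there is no reason to think that it is sharp.
For $7/18\le\rho<1$, we have not proved that the thermodynamical limit of the
stationary network is unique, nor that it is chaotic. In that range,
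Theorem~\ref{theo.main}(a) holds for every limit point, whereas the sharp
equivalent is established only for the solutions of~(\ref{eq.fix}), among them
the limit reached from the empty state.

\end{document}
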